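# Three-Spectrum Assignment for Observer-Based and Fully Distributed Stabilization of LTI Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several nodes stabilize a linear time-invariant (LTI) plant by running copies of one observer-based controller, three matrices govern the result: $A+BK$, $A+FC$ and $A+BK+FC$. The separation principle assigns the first two spectra and leaves the third undetermined. For real controllable and observable plants, this paper determines which three spectra can be assigned together with arbitrary accuracy. The only constraints are interpolation conditions at the blocking zeros and at infinity, with one exception, in which $A$ is a multiple of the $2\times2$ identity. For a generic multivariable plant, the constraints reduce to one trace identity. Consequently, the three matrices can be made Hurwitz whenever no blocking zero lies in the closed right half-plane. Without this restriction, deciding whether such gains exist is shown to be NP-hard. Finally, the obstruction is removed in the distributed setting by one scalar state simulated at one node. This corrects a recent fully distributed design and makes it valid for every collectively controllable and observable plant over a strongly connected directed graph.

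## I. Introduction

The separation principle underlies most output-feedback designs. For a controllable and observable plant, a state-feedback gain $K$ assigns the spectrum of $A+BK$, and an estimator gain $F$ independently assigns that of $A+FC$ [1]. The resulting controller has a state matrix of its own, $A+BK+FC$. In a single loop, this matrix decides whether the controller stays stable when the loop opens. In a network of copies fed with the same measurements, it decides whether the copies agree. The subject of this paper is how much freedom remains in this third spectrum.

### A. Literature Review and Motivations

Multi-channel plants can be stabilized by nodes that exchange controller states or state estimates [2]–[4]. Duan, Lv, Wen and Ogorzałek [5] proposed a scheme for directed graphs in which nodes exchange only measurements and output estimates, and adapt their coupling gains locally. They proved convergence when all three matrices are Hurwitz. Theorem 4 of [5] further asserts that controllability and observability always provide such gains. That assertion is false, as Example 1 below shows. Its proof needs an arbitrarily small positive definite solution of a Riccati equation, which is unavailable when $A$ has an eigenvalue with positive real part. The range of validity of the scheme was therefore unsettled.

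In centralized terms, the question asks for a stable observer-based controller. A stable stabilizing controller of some order exists exactly when the plant has the parity interlacing property [6], but that order cannot be bounded by the plant order [7]. Sufficient conditions have been given through Riccati equations and matrix inequalities [8], [9]. Low-order designs are known for restricted patterns of unstable zeros [10], [11]. In particular, [10] attains the plant order for multivariable plants with parity interlacing and at most two blocking zeros in the extended right half-plane.

The closest assignment result is simultaneous pole placement [12], since the poles of a controller are its closed-loop poles with the zero plant. That theory treats generic plants and unstructured compensators. No description of the three assignable spectra of an arbitrary given plant appears to be available.

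### B. Contributions

For real controllable and observable plants of order $n$, the following results are proved.

1. The closure of the set of assignable triples of characteristic polynomials is described by one divisibility condition and one degree condition. The description fails only when $n=2$ and $A$ is scalar (**Theorem 1**). The plant need not be generic, cyclic, square or minimum phase.
2. The existence of gains making all three matrices Hurwitz depends only on the poles, the blocking zeros and the relative degree. Such gains exist if all blocking zeros are stable, whatever the other transmission zeros may be (**Theorem 2**).
3. For unrestricted blocking zeros, the existence question is NP-hard, already for single-input single-output plants (**Theorem 3**). Unlike static output feedback, recently shown to be NP-hard [13], [14], this is a full-order problem.
4. One additional scalar state makes the scheme of [5] applicable to every such plant over every strongly connected graph (**Theorem 4**).

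### C. Organization and Notations

Section II formulates the problem. Sections III and IV treat assignment and stabilization, and Section V returns to the network. Sections VI and VII contain examples and a conclusion. The longer proofs are in Section VIII.

Write $\operatorname{ch}M=\det(sI-M)$. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. A property is *generic* if it holds outside a proper algebraic subset of the parameter space. Generic real parameters are dense, and a rank condition that depends rationally on the parameters holds generically with full rank once it does so at one complex point. The Popov–Belevitch–Hautus (PBH) test and the Smith–McMillan form are used as in [15].

## II. Problem Formulation

### A. Model Description

Consider the plant
$$\dot x=Ax+\sum_{i=1}^N B_iu_i,\qquad y_i=C_ix,\quad i=1,\dots,N,\tag{1}$$
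with $x\in\mathbb R^n$. Put $B=[B_1,\dots,B_N]$, $C=[C_1^T,\dots,C_N^T]^T$ and $G(s)=C(sI-A)^{-1}B$.

**Assumption 1.** The triple $(A,B,C)$ is controllable and observable.

Three invariants of the plant will be used:

- $d=\operatorname{ch}A$;
- $g$, the monic greatest common divisor (gcd) of the numerators of the entries of $G$, written in lowest terms;
- $r$, the least positive integer with $CA^{r-1}B\ne0$.

The roots of $g$ are the *blocking zeros*, at which the whole matrix $G$ vanishes. Under Assumption 1 every root of $d$ is a pole of $G$, so $g$ and $d$ are coprime. Since $g$ divides the polynomial matrix $dG$, which has degree $n-r$,
$$e:=n-r-\deg g\ge0 .$$

### B. Graph Theory

Set $a_{ij}=1$ if node $i$ receives data from node $j\neq i$, and $a_{ij}=0$ otherwise. The next assumption is needed only in Lemma 1 and Theorem 4.

**Assumption 2.** There are $N\ge2$ nodes, and their directed graph is strongly connected.

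### C. Estimator and Controller Structure

Let $K=[K_1^T,\dots,K_N^T]^T$ and $F=[F_1,\dots,F_N]$. In the scheme of [5], node $i$ runs
$$\begin{aligned}
\zeta_{ij}&=\textstyle\sum_l a_{il}(\hat y_{ij}-\hat y_{lj})+a_{ij}(\hat y_{ij}-y_j),\\
\psi_{ij}&=\mu\|\zeta_{ij}\|^2,\qquad \dot\theta_i=\textstyle\sum_j\psi_{ij},\\
\dot{\hat y}_{ij}&=-(\theta_i+\psi_{ij})\zeta_{ij}+C_j(A+BK)\hat x_i,\\
\dot{\hat x}_i&=(A+BK)\hat x_i+\textstyle\sum_jF_j(C_j\hat x_i-\hat y_{ij}),\qquad u_i=K_i\hat x_i,
\end{aligned}\tag{2}$$
where $\mu>0$ and $\theta_i(0)>0$.

**Lemma 1** ([5, Theorem 3]). Suppose that Assumption 2 holds and that
$$A+BK,\qquad A+FC,\qquad A+BK+FC\tag{3}$$
are Hurwitz. Then $x$, $\hat x_i-x$ and $\hat y_{ij}-y_j$ tend to zero along every solution of (1)–(2).

The proof of this lemma does not use Theorem 4 of [5].

Call a triple $(\alpha,\beta,\gamma)$ of real monic polynomials of degree $n$ *assignable* if, for some real $K$ and $F$, they are the characteristic polynomials of the matrices (3), in that order.

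**Problem 1.** Under Assumption 1, determine which triples can be assigned with arbitrary accuracy, and when the matrices (3) can all be made Hurwitz.

## III. Three-Spectrum Assignment

**Definition 1.** A triple $(\alpha,\beta,\gamma)$ of real monic polynomials of degree $n$ is *compatible* if
$$g\mid\alpha\beta-\gamma d\qquad\text{and}\qquad\deg(\alpha\beta-\gamma d)\le2n-1-r.\tag{4}$$

Given $\alpha$ and $\beta$, the degree condition fixes the coefficients of $s^{n-1},\dots,s^{n-r}$ in $\gamma$. The divisibility condition fixes $\gamma$ modulo $g$. Hence (4) is equivalent to
$$\gamma\in\gamma_*(\alpha,\beta)+g\,\mathcal P_{e-1},\tag{5}$$
where $\gamma_*$ depends polynomially on $\alpha$ and $\beta$. The compatible triples thus form a copy of $\mathbb R^{2n+e}$, in which $\alpha$ and $\beta$ are free.

**Theorem 1.** Suppose that Assumption 1 holds.

1. Every assignable triple is compatible.
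2. Unless $n=2$ and $A$ is a multiple of the identity, every compatible triple is a limit of assignable triples. Moreover, all compatible triples outside a proper algebraic subset of $\mathbb R^{2n+e}$ are assignable exactly.
3. In the excluded case, some compatible triple is not a limit of assignable triples.

Appendices A and B contain the proof. It first constructs an unstructured controller of order $n$ with the desired open-loop and closed-loop poles. A monodromy argument then shows that a generic controller has an observer form for *every* real splitting of its closed-loop poles.

The reduction to one input follows the idea of Brasch and Pearson [16], with dynamics in place of their static feedback. Observer forms are obtained from invariant subspaces as in [17]. The case of scalar $A$ is a real relative of the additive Deligne–Simpson problem [18]. It is treated by linearizing at a degenerate point, in the spirit of [19].

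**Remark 1.** A generic plant with at least two inputs or two outputs has $g=1$ and $r=1$. Condition (4) then says only that
$$\operatorname{tr}(A+BK)+\operatorname{tr}(A+FC)=\operatorname{tr}A+\operatorname{tr}(A+BK+FC).$$
So $3n-1$ of the $3n$ coefficients are free. For a single-input single-output plant, $e=0$ and only the classical $2n$ are free.

**Remark 2.** Limits cannot be avoided in Theorem 1. For a single-input plant, $\alpha=d$ forces $K=0$ and hence $\gamma=\beta$, whereas (5) allows an $e$-dimensional family of $\gamma$.

## IV. Existence of Estimator and Controller Gains

**Theorem 2.** Suppose that Assumption 1 holds.

1. The matrices (3) can all be made Hurwitz if and only if some triple of Hurwitz polynomials is compatible.
2. If $\rho\ge0$ and every blocking zero has real part less than $-\rho$, then all three spectra can be placed in $\operatorname{Re}s<-\rho$.

*Proof.* If $A$ is scalar, then $B$ and $C$ have rank $n$, and $BK=FC=-MI$ works for large $M$. Otherwise, statement 1 follows from Theorem 1, because the Hurwitz property is open.

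For statement 2, replace $A$ by $A+\rho I$ to reduce to $\rho=0$. Choose monic Hurwitz polynomials $\alpha$ and $\phi$ of degrees $n$ and $e$. Let $\pi_M$ be the quotient on dividing $(s+M)^r\alpha$ by $d$, and put
$$\beta=g\phi\,(s+M)^r,\qquad\gamma=g\phi\,\pi_M .$$
Then $\alpha\beta-\gamma d$ is $g\phi$ times the remainder, so (4) holds. Since $\alpha/d=1+O(1/s)$, the polynomial $M^{-r}\pi_M(Ms)$ tends to $(s+1)^r$ as $M\to\infty$. Hence the triple is Hurwitz for large $M$. ∎

Thus every minimal plant without blocking zeros in $\operatorname{Re}s\ge0$ has a stable observer-based stabilizing controller. For the remaining plants, the criterion in Theorem 2 cannot be checked in polynomial time unless P = NP.

**Theorem 3.** Given rational $A$, $B$, $C$ in binary that satisfy Assumption 1, it is NP-hard to decide whether the matrices (3) can all be made Hurwitz. This holds for single-input single-output plants with no finite real zeros.

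Appendix C contains the proof. All these plants have the parity interlacing property, so each has a stable stabilizing controller of some order [6].

## V. Application to Fully Distributed Stabilization

Theorem 2 identifies blocking zeros as the only obstacle to applying Lemma 1. They disappear when an independent channel is attached to the plant, and that channel need not be physical. Let node 1 simulate the scalar system
$$\dot\xi=-\lambda_0\xi+u_0,\qquad y_0=\xi,\tag{6}$$
and count $u_0$ and $y_0$ among its inputs and outputs. The enlarged plant has matrices $\operatorname{diag}(A,-\lambda_0)$, $\operatorname{diag}(B,1)$ and $\operatorname{diag}(C,1)$. Its gains can be written down explicitly.

**Algorithm 1** (performed with the same deterministic choices at every node).

1. Obtain $B$ and $C$ by relaying the blocks $B_j,C_j$ for $N-1$ rounds.
2. Choose $K,F$ such that $A+BK$ and $A+FC$ are Hurwitz and $A_*=A+BK+FC$ has distinct eigenvalues.
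3. Choose $f\in\mathbb R^n$ with $(A_*,f)$ controllable, and choose $\lambda_0>\max\{0,\operatorname{tr}A_*\}$.
4. Solve the following linear equation for $l\in\mathbb R^n$:
$$(s+\lambda_0)\operatorname{ch}A_*-l^T\operatorname{adj}(sI-A_*)f=\Big(s+\frac{\lambda_0-\operatorname{tr}A_*}{n+1}\Big)^{n+1}.\tag{7}$$
5. Use the gains $K^+=\begin{bmatrix}K&0\\l^T&0\end{bmatrix}$ and $F^+=\begin{bmatrix}F&f\\0&0\end{bmatrix}$.

As in [5], each node knows $A$, $N$ and the node labels. No spectral or other global information about the graph is used.

**Theorem 4.** Under Assumptions 1 and 2, every step of Algorithm 1 is feasible. The scheme (2), applied to (1) and (6) with gains $K^+,F^+$, drives the plant state and all estimation errors to zero.

*Proof.* The matrix $A_*$ has distinct eigenvalues for $F=0$ and a suitable $K$, hence for generic gains. So step 2 is feasible, and step 3 follows. The entries of $\operatorname{adj}(sI-A_*)f$ form a basis of $\mathcal P_{n-1}$, and the two leading coefficients in (7) already agree. Hence $l$ exists.

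For the enlarged plant, the matrices (3) are
$$\begin{bmatrix}A+BK&0\\l^T&-\lambda_0\end{bmatrix},\qquad\begin{bmatrix}A+FC&f\\0&-\lambda_0\end{bmatrix},\qquad\begin{bmatrix}A_*&f\\l^T&-\lambda_0\end{bmatrix}.$$
The first two are Hurwitz by triangularity, and the third has characteristic polynomial (7). Lemma 1 now applies. ∎

**Remark 3.** The state $\xi$ is a filtered functional of the estimate held by node 1. Sharing controller states is a known remedy for obstructions in distributed control [2]. Here one scalar suffices, and $K$ and $F$ can be designed separately, up to an arbitrarily small perturbation.

## VI. Examples

**Example 1.** Let one node carry the actuator and another the sensor of the minimal plant
$$A=\begin{bmatrix}0&1\\0&2\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=[1\ \ 0],\qquad G(s)=\frac{s-1}{s(s-2)} .$$
Condition (4) gives $\alpha(1)\beta(1)=-\gamma(1)$. Monic Hurwitz polynomials are positive at $1$, so no gains make (3) Hurwitz. The matrix inequalities in [5, Theorem 4] would supply such gains, and are therefore infeasible.

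**Example 2.** Attach (6) with $\lambda_0=1$ to the same plant, and take
$$K^+=\begin{bmatrix}1&-5&0\\-16&-32&0\end{bmatrix},\qquad F^+=\begin{bmatrix}-4&0\\-9&1\\0&0\end{bmatrix}.$$
Direct expansion gives $\alpha=\beta=(s+1)^3$ and $\gamma=(s+1)(s+3)^2$. The point $s=1$ is still a transmission zero, but it is no longer a blocking zero.

## VII. Conclusion

For minimal real plants, with one two-dimensional exception, the regulator, estimator and controller spectra can be assigned together with arbitrary accuracy subject only to (4). Stable blocking zeros therefore guarantee a stable observer-based controller, while the general existence problem is NP-hard. Over a strongly connected network, one simulated state removes the obstruction. The results give no bound on the size of the gains, and whether the hardness is strong remains open.

## VIII. Appendices

### A. Auxiliary Lemmas

Assumption 1 holds throughout. Deleting dependent columns of $B$ and dependent rows of $C$ changes neither the assignable triples nor $d,g,r$. We may therefore assume that $B$ has full column rank $m$ and $C$ has full row rank $p$. Let $q$ be the largest geometric multiplicity of an eigenvalue of $A$. The PBH test gives $q\le\min\{m,p\}$.

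A *controller of order $L$* is a system $\dot z=A_cz+B_cy$, $u=C_cz$ with $L$ states. Let $H$ be its transfer matrix, let $\gamma=\operatorname{ch}A_c$, and let $\chi$ be the closed-loop characteristic polynomial. Schur complements give
$$\chi=d\det(sI-A_c-B_cGC_c)=d\,\gamma\det(I-HG).\tag{8}$$
The controller $(A+BK+FC,\,-F,\,K)$ has $\chi=\operatorname{ch}(A+BK)\operatorname{ch}(A+FC)$.

A pair $(\chi,\gamma)$ of real monic polynomials of degrees $n+L$ and $L$ is *compatible* if
$$\chi=\gamma d-gh\quad\text{for some }h\in\mathcal P_{e+L-1}.\tag{9}$$
For $L=n$ and $\chi=\alpha\beta$, this is (4). The pair is *attainable* if it is a limit of pairs produced by real controllers of order $L$.

**Lemma 2.** Every real controller produces a compatible pair.

*Proof.* By the first formula in (8), $\chi/d-\gamma$ is a polynomial in $s$ and the entries of $G$, and each of its terms contains an entry of $G$. So it vanishes at each root of $g$ to at least the multiplicity of that root. The degree bound follows from $\det(I-HG)=1+O(s^{-r-1})$. ∎

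The next lemma is a form of the classical rank property of generalized Sylvester matrices. The product of two spaces denotes the span of the products of their elements.

**Lemma 3.** Let $\mathcal U$ be a $P$-dimensional space of polynomials with gcd $1$ and largest degree $E$. Then $\mathcal U\mathcal P_{\ell-1}=\mathcal P_{E+\ell-1}$ for all $\ell\ge E-P+2$.

*Proof.* Let $\mathcal V$ be a space of polynomials of dimension $k\ge1$. Then $\dim(\mathcal V+s\mathcal V)\ge k+1$. We claim that equality forces $\mathcal V=f\mathcal P_{k-1}$ for some $f$.

This is clear for $k=1$. For $k>1$, equality implies that $\mathcal V'=\{v\in\mathcal V:sv\in\mathcal V\}$ has dimension $k-1$. Since $\mathcal V'+s\mathcal V'\subseteq\mathcal V$, these two spaces coincide, and induction applied to $\mathcal V'$ proves the claim.

The space $\mathcal U\mathcal P_j$ has gcd $1$ and largest degree $E+j$. It has the form $f\mathcal P_{k-1}$ only if it equals $\mathcal P_{E+j}$. Hence its codimension in $\mathcal P_{E+j}$, initially $E+1-P$, decreases strictly with $j$ until it is zero. ∎

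We shall use controllers with two stages. The first is a controller $(A^1,B^1,C^1)$ of order $\nu\ge0$, connected through $u=C^1z+bv$, where $b\in\mathbb R^m$ and $v$ is a new scalar input. With output $(y,z)$, this gives the system
$$\mathbf A=\begin{bmatrix}A&BC^1\\B^1C&A^1\end{bmatrix},\qquad\mathbf b=\begin{bmatrix}Bb\\0\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}C&0\\0&I_\nu\end{bmatrix}.$$
Put $\mathbf d=\operatorname{ch}\mathbf A$ and $W=\mathbf C\operatorname{adj}(sI-\mathbf A)\mathbf b$.

The second stage has transfer function $Y/\gamma_2$ from $(y,z)$ to $v$. Here $\gamma_2$ is monic of degree $\ell\ge1$, and $Y$ is a row with entries in $\mathcal P_{\ell-1}$. Realize it with $\ell$ states and characteristic polynomial $\gamma_2$. The two stages form a controller of order $\nu+\ell$ with a block triangular state matrix, and
$$\gamma=\gamma_2\operatorname{ch}A^1,\qquad\chi=\gamma_2\mathbf d-YW.\tag{10}$$
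Finally, define
$$\Sigma_b(s)=\begin{bmatrix}sI-A&-Bb\\C&0\end{bmatrix}.$$

**Lemma 4.** If $\nu\ge q-1$, then $(\mathbf A,\mathbf b,\mathbf C)$ is minimal for generic $(A^1,B^1,C^1,b)$. In that case the $p+\nu$ entries of $W$ are linearly independent, and their gcd equals the gcd of the maximal minors of $\Sigma_b$.

*Proof.* Observability is immediate from the PBH test. For controllability, one complex instance suffices. Choose $c\notin\operatorname{spec}A$ with $G(c)\ne0$. For generic vectors $f,w$, form
$$A'=\begin{bmatrix}A&Bf\\w^TC&c\end{bmatrix},\qquad B'=\begin{bmatrix}B\\0\end{bmatrix},\qquad C'=[C\ \ 0].$$
Suppose that $(\tau,\zeta)$ is a left eigenvector of $A'$ with $\tau B=0$. Controllability of $(A,B)$ gives $\zeta\ne0$. The eigenvalue is then $c$, and $0=\tau B=\zeta w^TG(c)$, which is false for generic $w$. Together with the dual argument, this shows that $(A',B',C')$ is minimal.

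If $\lambda\notin\operatorname{spec}A$, the kernel of $\lambda I-A'$ has dimension at most one. If $\lambda\in\operatorname{spec}A$, the PBH test shows that generic $Bf$ and $w^TC$ lie outside the column and row spaces of $\lambda I-A$. Bordering then raises the rank by two, so the geometric multiplicity drops by one. After $\nu$ such steps the system is cyclic and controllable. It is therefore controllable from a generic input direction $b$.

By controllability, the entries of $\operatorname{adj}(sI-\mathbf A)\mathbf b$ form a basis of $\mathcal P_{n+\nu-1}$. This gives the independence. The controller canonical form also shows that
$$\begin{bmatrix}sI-\mathbf A&-\mathbf b\\\mathbf C&0\end{bmatrix}$$
is unimodularly equivalent to $\operatorname{diag}(I,W)$. On the other hand, the block $I_\nu$ clears the columns belonging to $z$, and the block $C$ then clears $B^1C$. What remains is $\operatorname{diag}(\Sigma_b,I_\nu)$ and zero rows. The two gcds thus agree. ∎

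Call $b$ *admissible* if $CA^{r-1}Bb\ne0$ and the maximal minors of $\Sigma_b$ have gcd $g$.

**Lemma 5.** If $G$ has rank at least two as a rational matrix, then generic $b$ is admissible.

*Proof.* The first requirement is generic. At an eigenvalue $\lambda$ of $A$, generic $Bb$ lies outside $\operatorname{im}(\lambda I-A)$. Observability then makes $\Sigma_b(\lambda)$ injective, in agreement with $g(\lambda)\ne0$.

At any other point, a Schur complement shows that the gcd vanishes to the same order as $Gb$. It remains to ensure that $(G/g)(\lambda)b\ne0$ at all such points. The matrix $(G/g)(\lambda)$ is never zero, and it has rank at least two except at finitely many points. The bad complex vectors $b$ therefore lie in finitely many hyperplanes and a one-parameter algebraic family of subspaces of codimension at least two. This set has dimension less than $m$. ∎

**Lemma 6.** Suppose that generic $b$ is admissible. Let $\nu\ge q-1$ and $\ell\ge\max\{1,e-p+2\}$. A compatible pair $(\chi,\gamma)$ is attainable if $\gamma=\gamma_1\gamma_2$ with real monic factors of degrees $\nu$ and $\ell$.

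*Proof.* Take a generic real first stage with $\operatorname{ch}A^1$ close to $\gamma_1$. Replace $\gamma_1$ by $\operatorname{ch}A^1$, keeping $\gamma_2$ and the polynomial $h$ in (9). This changes the pair arbitrarily little.

Lemma 2 gives $\mathbf d-\gamma_1d\in g\mathcal P_{e+\nu-1}$. Hence
$$\gamma_2\mathbf d-\chi\in g\,\mathcal P_{e+\nu+\ell-1}.$$
The first stage is strictly proper, so the relative degree from $v$ to $(y,z)$ is $r$. By Lemma 4, the entries of $W/g$ span a space of dimension $p+\nu$, with gcd $1$ and largest degree $e+\nu$. Lemma 3 supplies $Y$ with $YW=\gamma_2\mathbf d-\chi$. Now apply (10). ∎

**Lemma 7.** Let $(\chi,\gamma)$ be produced by a generic real controller of order $n$. For every factorization $\chi=\alpha\beta$ into real monic polynomials of degree $n$, the triple $(\alpha,\beta,\gamma)$ is assignable.

*Proof.* Fix a first stage as in Lemma 4 with $\nu=p-1$, and put $\ell=n-p+1$. The polynomial $\mathbf d$ and the entries of $W$ span a space of dimension $p+\nu+1$ and largest degree $n+\nu$. Its gcd is $1$ by minimality. Lemma 3 shows that (10) can be solved for any monic $\chi$ of degree $2n$, with $(\gamma_2,Y)$ affine in $\chi$. Complexifying, we obtain an affine map $\sigma$ from monic polynomials to controllers of order $n$, such that $\sigma(\chi)$ has closed-loop polynomial $\chi$.

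Let $\mathcal C$ be the set of complex controllers of order $n$ with $2n$ distinct closed-loop poles. It is nonempty and Zariski open, hence connected. Let $\mathcal X$ consist of these controllers together with an ordering $\lambda_1,\dots,\lambda_{2n}$ of their closed-loop poles. It is a smooth variety and a finite covering of $\mathcal C$.

The part of $\mathcal X$ above the image of $\sigma$ is a copy of the space of $2n$ distinct ordered complex numbers, which is connected. By path lifting, every point of $\mathcal X$ can be joined to that part. Thus $\mathcal X$ is connected and, being smooth, irreducible.

Consider the condition that the invariant subspace belonging to $\lambda_1,\dots,\lambda_n$ projects isomorphically onto both the plant and the controller state spaces. This subspace is the image of $\prod_{j>n}(M-\lambda_jI)$, where $M$ is the closed-loop matrix, so the condition is Zariski open on $\mathcal X$. It holds for an observer-based controller with distinct closed-loop poles, suitably ordered, since the subspace is then $\{(x,x)\}$. The failure set and its projection to $\mathcal C$ therefore have dimension less than $\dim\mathcal C$. A generic controller satisfies the condition for every ordering.

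For a real such controller and a real factor $\alpha$, the corresponding subspace is the graph of a real invertible matrix. Change controller coordinates so that it becomes $\{(x,x)\}$. Invariance then reads $A+BC_c=B_cC+A_c$. With $K=C_c$ and $F=-B_c$, we get $A_c=A+BK+FC$ and $\operatorname{ch}(A+BK)=\alpha$. It follows that $\operatorname{ch}(A+FC)=\beta$. ∎

### B. Proof of Theorem 1

Statement 1 follows from Lemma 2. For statement 2 it suffices to prove density. Indeed, the assignable set is semialgebraic, and a semialgebraic set with empty interior lies in a proper algebraic subset.

**Step 1: $A$ is scalar.** After shifting $s$, take $A=0$. The matrices $X=BK$ and $Z=FC$ are arbitrary, and compatibility is the trace identity. The case $n=1$ is immediate.

For $n=2$, the triple $\alpha=\beta=\gamma=s^2+1$ is compatible. Near it, the traceless parts of $X$, $Z$ and $X+Z$ would all have determinant close to $1$. The determinant is a quadratic form of signature $(+,-,-)$ on real traceless $2\times2$ matrices. Its Gram matrix on the first two traceless parts would be close to $\left[\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right]$, which is positive definite. This is impossible, and statement 3 follows.

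For $n\ge3$, start from
$$X_0=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad Z_0=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.$$
Each of $X_0$, $Z_0$ and $X_0+Z_0$ is nilpotent with a single Jordan block. Enlarge the pair repeatedly to $\left[\begin{smallmatrix}X_0&x\\0&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}Z_0&z\\0&0\end{smallmatrix}\right]$ until the size is $n$. At each step choose $x$, $z$ and $x+z$ outside the images of $X_0$, $Z_0$ and $X_0+Z_0$, respectively. This preserves the Jordan property. Every nonzero common invariant subspace is spanned by the first $j$ coordinate vectors for some $j\ge3$.

No nonzero nilpotent $M$ commutes with both matrices. Otherwise, $\ker M$ and $\operatorname{im}M$ would both contain $\mathbb R^3\times\{0\}$. The product $X_0Z_0$ would then be nilpotent on $\mathbb R^n/\ker M$, hence on $\operatorname{im}M$. But it acts as $\operatorname{diag}(1,-1,0)$ on $\mathbb R^3\times\{0\}$.

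Compatible triples have the coordinates $\operatorname{tr}X^j$ and $\operatorname{tr}Z^j$ for $1\le j\le n$, and $\operatorname{tr}(X+Z)^j$ for $2\le j\le n$. A linear relation among their differentials at $(X_0,Z_0)$ has the form
$$P(X_0)=Q(Z_0)=R(X_0+Z_0),$$
with $P,Q,R\in\mathcal P_{n-1}$ and $R(0)=0$. The common value is nilpotent and commutes with both matrices, so it is zero. The Jordan property gives $P=Q=R=0$.

The coordinate map is thus a submersion at $(X_0,Z_0)$, and its image contains a neighborhood of zero. Scaling $(X,Z)$ shows that it is onto.

**Step 2: reduction to pairs.** From now on $A$ is not scalar, so $q<n$. Steps 3–5 show that every compatible pair with $L=n$ is attainable.

This suffices. By (5), any compatible triple can be approximated by one with $\alpha$ and $\beta$ coprime. Generic controllers then produce pairs arbitrarily close to $(\alpha\beta,\gamma)$. By coprimeness, their closed-loop polynomials have real factors close to $\alpha$ and $\beta$, and Lemma 7 applies.

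**Step 3: $G$ has rank one.** Here $d$ is the least common denominator of the entries of $G$. Hence $dG=g\,ac^T$, where $a$ and $c$ are real polynomial vectors, each with coprime entries. Their degrees satisfy $e_a+e_c=e\le n-1$.

A real polynomial has real divisors of every even degree up to its own. So the polynomial $h$ in (9) factors as $h=h_1h_2$ with
$$\deg h_1\le2e_c,\qquad\deg h_2\le n-1+e_a-e_c .$$
Lemma 3 gives a column $Y_1$ of degree at most $e_c$ and a row $Y_2$ of degree at most $n-1-e_c$ such that $c^TY_1=h_1$ and $Y_2a=h_2$.

The matrix $H=Y_1Y_2/\gamma$ is strictly proper and has rank at most one, so its pole polynomial divides $\gamma$. Adding decoupled states to a minimal realization gives a controller of order $n$ with characteristic polynomial $\gamma$. By (8), its closed-loop polynomial is $\gamma d-gh$.

**Step 4: $G$ has rank at least two.** Transposing the plant if necessary, assume $p\ge m$. Put $\kappa=r+\deg g\ge1$. Lemmas 5 and 6 apply with $\ell=n-\nu$ whenever $\nu$ is even and
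$$q-1\le\nu\le\min\{p+\kappa-2,\ n-1\}.$$
These inequalities always allow $\nu=q-1$. They also allow $\nu=q$ if $p>q$ or $\kappa\ge2$. The only case left is
$$m=p=q<n,\qquad q\text{ even},\qquad g=1,\qquad r=1.\tag{11}$$

**Step 5: case (11).** A second-order filter will realize a static state feedback on one input. This removes one input and supplies one more output, without increasing the effective order of the plant.

The Smith–McMillan form gives $\operatorname{rank}G\ge q$, so $G$ is invertible as a rational matrix. Take a generic vector $a\in\mathbb R^m$ and generic monic quadratics $\gamma_0,\omega$. Define the row $Y=Y_1s+Y_0$ and the vector $k$ by
$$YG=\gamma_0a^T\ \text{ at both roots of }\omega,\qquad k^T=(Y_1CA+Y_0C)\,\omega(A)^{-1}.$$
They are real and depend rationally on $(a,\gamma_0,\omega)$. Moreover,
$$\gamma_0a^T-YG=\omega\,\big(a^T-k^T(sI-A)^{-1}B\big).\tag{12}$$
Indeed, the strictly proper parts of the two sides agree by the definition of $k$. Their difference is a polynomial of degree at most one that vanishes at both roots of $\omega$.

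Choose $f$ with $a^Tf=1$ and a basis matrix $E$ of $\ker a^T$, both rational in $a$. Define the reduced plant
$$\tilde A=A+Bfk^T,\qquad\tilde B=BE,\qquad\tilde C=\begin{bmatrix}C\\k^T\end{bmatrix}.$$
It is observable by the PBH test.

*Claim: generically, $\tilde C$ has rank $q+1$ and $(\tilde A,\tilde B)$ is controllable.*

One complex instance suffices. Fix distinct points $\lambda,\lambda'$ at which $G$ is finite and invertible. For a generic vector $w$ and a scalar $t\neq0$, take
$$\omega=(s-\lambda)(s-\lambda'),\qquad\gamma_0=(s-\lambda+t)(s-\lambda'),\qquad a^T=w^TG(\lambda).$$
Then $Y=t(s-\lambda')w^T$ and $k^T=t\,w^TC(A-\lambda I)^{-1}$. Since $p<n$, observability implies that the row space of $C$ is not invariant under $(A-\lambda I)^{-1}$. This gives the rank assertion.

If controllability fails at $s_0$, the PBH test gives a row $\tau$ with
$$\tau(s_0I-A)=k^T,\qquad\tau B=a^T .$$
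Here $\tau Bf$ has been normalized to $1$; it cannot vanish because $(A,B)$ is controllable. If $Ax=s_0x$ with $x\ne0$, the first equation forces $w^TCx=0$, which is false for generic $w$. So $s_0\notin\operatorname{spec}A$, and the resolvent identity gives
$$tR(s_0)=a^T,\qquad\text{where }R(s)=\frac{w^TG(s)-a^T}{s-\lambda}.$$
Unless $R$ is identically parallel to $a^T$, only finitely many $s_0$, and hence finitely many $t$, can satisfy this equation.

If $R$ were identically parallel to $a^T$ for generic $w$, every nonzero row would be a left eigenvector of $G(s)G(\lambda)^{-1}$. Then $G(s)=\varphi(s)G(\lambda)$ for a scalar function $\varphi$. Since $g=1$ and $r=1$, this function would have order one, giving $n=q$. This contradicts (11) and proves the claim.

For generic $a$, a generic vector $b=E\tilde b$ of $\ker a^T$ is admissible for the original plant, by Lemma 5. Thus $CBb\ne0$ and $\Sigma_b(s)$ is injective for every $s$. A null vector $(x,v)$ of the corresponding pencil of the reduced plant has $k^Tx=0$, so it is also a null vector of $\Sigma_b(s)$. Hence that pencil is injective for every $s$ as well.

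It follows that $\tilde g=1$, $\tilde r=1$, and generic $\tilde b$ is admissible. The reduced plant has
$$\tilde e=n-1,\qquad\tilde p=q+1,\qquad\tilde q\le q-1,$$
the last because it is controllable with $q-1$ inputs. Lemma 6 applies with the even number $\nu=q-2$ and with $\ell=n-q$. Every compatible pair with $L=n-2$ is therefore attainable for the reduced plant.

Now attach to the original plant the two-state filter $\eta=(Y/\gamma_0)y$, and set $u=f\eta+Ev$. By (12), the transfer matrix from $v$ to $(y,\eta)$ is that of the reduced plant. The characteristic polynomial of this interconnection is
$$d\,(\gamma_0-YGf)=\omega\tilde d,\qquad\tilde d=\operatorname{ch}\tilde A .$$
By (8), a controller of order $n-2$ producing $(\tilde\chi,\tilde\gamma)$ for the reduced plant yields a controller of order $n$ producing $(\omega\tilde\chi,\gamma_0\tilde\gamma)$ for the original plant.

Finally, factor the given compatible pair as $(\chi,\gamma)=(\omega\tilde\chi,\gamma_0\tilde\gamma)$ with real quadratics $\omega,\gamma_0$. Perturb these quadratics to generic ones, and adjust the subleading coefficient of $\tilde\chi$ to preserve compatibility. Lemma 2 gives $\deg(\omega\tilde d-\gamma_0d)\le n$. Therefore
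$$\omega(\tilde\chi-\tilde\gamma\tilde d)=(\chi-\gamma d)-\tilde\gamma(\omega\tilde d-\gamma_0d)$$
has degree at most $2n-2$. So $(\tilde\chi,\tilde\gamma)$ is compatible for the reduced plant, and $(\chi,\gamma)$ is attainable. ∎

### C. Proof of Theorem 3

The reduction is from the NP-complete problem PARTITION [20]: given positive integers $w_1,\dots,w_J$, decide whether $\sum_j\sigma_jw_j=0$ for some signs $\sigma_j$. It exploits the fact that interpolation by Hurwitz polynomials can force a high degree, as in [7].

Notation in this appendix is local, and $\mathrm i=\sqrt{-1}$. Let $\eta>0$, $\varepsilon=\eta^5$ and $\delta=\eta\varepsilon$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of $\eta$ and lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, where poly is a fixed polynomial in the input length. All smallness requirements below are therefore met by an explicit rational $\eta$ of polynomial bit length.

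**Construction.** For $0\le j\le J$ put $c_j=j+1$, and set
$$(a_0,b_0,m_0)=(9,16,3),\qquad(a_j,b_j,m_j)=(w_j/c_j,\ 3w_j/c_j,\ 2)\quad(j\ge1).$$
Let
$$h_j=\sqrt{a_jb_j},\qquad\theta_j=\arctan\frac{b_j-a_j}{2h_j},\qquad n=2\sum_{j=0}^Jm_j=4J+6.$$
Then $3m_j\theta_j=\pi$ for $j\ge1$, and $3m_0\theta_0=9\arctan(7/24)<\pi$.

For signs $\sigma_j$ with $\sigma_0=1$, define $U_\sigma=\chi_\sigma/\gamma_\sigma$, where
$$\chi_\sigma=\prod_{j=0}^J\big(s^2+(c_j+\sigma_j\varepsilon h_j)^2\big)^{2m_j},\qquad\gamma_\sigma=\prod_{j=0}^J\big(s^2+(c_j-\sigma_j\varepsilon h_j)^2\big)^{m_j}.$$
The *interpolation points* are $z=\mathrm ic_j+\varepsilon t$ with $t\in\{a_j,b_j\}$, together with their conjugates. There are $n-2$ of them. At these points $U_\sigma(z)=T_z(1+O(\varepsilon))$, where $T_{\bar z}=\overline{T_z}$ and
$$T_z=(2\mathrm ic_j\varepsilon)^{m_j}\prod_{l\ne j}(c_l^2-c_j^2)^{m_l}\cdot\frac{(t-\mathrm i\sigma_jh_j)^{2m_j}}{(t+\mathrm i\sigma_jh_j)^{m_j}} .$$
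For $j\ge1$, the last fraction equals $4a_j^2$ at $t=a_j$ and $-12a_j^2$ at $t=b_j$, for either sign. Also $h_0=12$. So each $T_z$ is nonzero, lies in $\mathbb Q(\mathrm i)$, and is independent of $\sigma$.

The sum of the squared roots of $\chi_\sigma$, minus that of $\gamma_\sigma$, is
$$P_\sigma=P-24\sqrt3\,\varepsilon\sum_{j\ge1}\sigma_jw_j,\qquad P:=-2\sum_{j=0}^Jm_j(c_j^2+\varepsilon^2a_jb_j)-432\varepsilon .\tag{13}$$

Let $g_0$ be the monic polynomial whose roots are the interpolation points. Let $d_0$ be the unique polynomial in $s^n-\frac P2s^{n-2}+\mathcal P_{n-3}$ with $d_0(z)=T_z$ at all these points. They are coprime, have rational coefficients, and are computable in polynomial time. The plant is a companion realization of $g_0(s+\delta)/d_0(s+\delta)$. It has $r=2$ and no finite real zeros.

Since $n$ is even, every real polynomial of degree $2n$ splits into two real factors of degree $n$. By Theorem 2, the gains exist if and only if there are real monic $\chi,\gamma$ of degrees $2n,n$, with all roots in $\operatorname{Re}s<\delta$, such that $U=\chi/\gamma$ satisfies
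$$U(z)=T_z\ \text{ at all interpolation points},\qquad U=s^n-\tfrac P2s^{n-2}+O(s^{n-3})\ \text{ as }s\to\infty .\tag{14}$$

**A partition gives a solution.** Suppose that $\sum_{j\ge1}\sigma_jw_j=0$. By (13), $U_\sigma$ meets the condition at infinity. Take $\gamma=\gamma_\sigma$ and $\chi=\chi_\sigma(1+R)$, where
$$R(s)=\sum_\rho\Big[u_\rho\Big(\frac{\varepsilon}{s-\rho}\Big)^3+v_\rho\Big(\frac{\varepsilon}{s-\rho}\Big)^4\Big]$$
and $\rho$ runs over the distinct roots of $\chi_\sigma$. These roots have multiplicity at least four, so $\chi$ is a monic polynomial. The condition at infinity is unaffected.

The other conditions form the square linear system $R(z)=T_z/U_\sigma(z)-1$, whose right side is $O(\varepsilon)$. Each $\rho$ and its two nearby points give a $2\times2$ diagonal block with inverse $O(1)$. All other entries are $O(\varepsilon^3)$. The solution is therefore unique and $O(\varepsilon)$, and uniqueness makes $R$ real.

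On $\operatorname{Re}s\ge\delta$ we have $|\varepsilon/(s-\rho)|\le1/\eta$, so $|R|=O(\varepsilon/\eta^4)<1$. Hence $\chi$ has no root there, and neither has $\gamma$.

**A solution gives a partition.** Suppose that (14) holds. List the $3n$ roots $\rho$ of $\chi$ and $\gamma$ with multiplicity. Give them the signs $e_\rho=+1$ for $\chi$ and $e_\rho=-1$ for $\gamma$.

Fix $j$ and write $\rho=\mathrm ic_j+\varepsilon\xi$ with $\xi=-u+\mathrm iv$, so that $u>-\eta$. The angle $\varphi_j(\rho)=\arg\frac{b_j-\xi}{a_j-\xi}$ lies in $(-\pi/2,\pi/2)$ and satisfies
$$\frac{\tan\varphi_j(\rho)}{\tan\theta_j}=\frac{2h_jv}{2h_j|v|+(|v|-h_j)^2+u(a_j+b_j+u)} .$$
The denominator is at least $v^2+h_j^2-O(\eta)$. Three facts follow.

- Always $|\varphi_j(\rho)|\le\theta_j+O(\eta)$.
- If $\pm\varphi_j(\rho)\ge\theta_j-O(\eta)$, then $\xi=\pm\mathrm ih_j+O(\sqrt\eta)$.
- If $\rho$ lies outside the disc $D_j=\{|s-\mathrm ic_j|<1/2\}$, then $\varphi_j(\rho)=O(\varepsilon)$.

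Comparing the two prescribed values near $\mathrm ic_j$ gives
$$\sum_\rho e_\rho\varphi_j(\rho)\equiv3m_j\theta_j\pmod{2\pi}.\tag{15}$$
Since $3m_j\theta_j\le\pi$, the sum has modulus at least $3m_j\theta_j$. So $D_j$ contains at least $3m_j$ roots, and its conjugate does too. These discs are disjoint and $6\sum_jm_j=3n$. Hence each count is exact, and there are no other roots.

Let $\sigma_j$ be the sign of the sum in (15). Its modulus is at most $3m_j\theta_j+O(\eta)$, so $9\theta_0<\pi$ forces $\sigma_0=1$. Every term coming from $D_j$ must be within $O(\eta)$ of $\sigma_j\theta_j$. Therefore
$$\rho=\mathrm i(c_j+e_\rho\sigma_j\varepsilon h_j)+O(\varepsilon\sqrt\eta)\qquad(\rho\in D_j).\tag{16}$$

At an interpolation point $z\in D_j$, it follows that $|U(z)|=\Theta(\varepsilon^{m_j'})$, where $m_j'=\sum_{\rho\in D_j}e_\rho$. Since $|T_z|=\Theta(\varepsilon^{m_j})$, we get $m_j'=m_j$. Summing squares in (16), together with the conjugate roots, now gives
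$$\sum_\rho e_\rho\rho^2=P_\sigma+O(\varepsilon\sqrt\eta).$$
The left side equals $P$ by the condition at infinity in (14). By (13), the integer $\sum_{j\ge1}\sigma_jw_j$ is $O(\sqrt\eta)$, and hence zero. ∎
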